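\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Generalized Separable Nonnegative Matrix Factorization:\\ Factorizing Is Polynomial, Selecting the Columns and Rows Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) writes a nonnegative matrix $M$ as a sum of $r$ nonnegative rank-one terms. In the generalized separable (GS) model of Pan and Gillis, each term is built on a column or on a row of $M$. They showed that a combinatorial program has optimal value $r$ when $\rank(M)=r$, and proposed a convex relaxation whose analysis they left open. In this paper, we prove that every feasible solution of the noiseless relaxation can be rounded to an exact NMF whose number of terms is at most the objective value. Hence every GS matrix can be factorized with at most $r$ terms in polynomial time, with no assumption on rank, uniqueness or conditioning. Under entrywise relative noise $\epsilon$, we obtain at most $r$ terms and entrywise relative error $\epsilon^{1/3}$ times a polynomial in the dimensions. We also show that the relaxation identifies the columns and rows under the uniqueness condition of Pan and Gillis, provided that $r$ is the nonnegative rank. In general, however, finding these columns and rows is NP-hard, even when $\rank(M)=r$.
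\end{abstract}

\section{Introduction}

A nonnegative matrix factorization (NMF) of size $r$ of a matrix $M\in\R_+^{m\times n}$ is a pair $W\in\R_+^{m\times r}$, $H\in\R_+^{r\times n}$ with $M\approx WH$. It is exact if $M=WH$, and the smallest size of an exact NMF is the nonnegative rank $\rank_+(M)$. Computing an exact NMF of a given size is NP-hard~\cite{Vav}. The best known tractable case is that of separable matrices, for which $W$ consists of columns of $M$~\cite{AGKM}. In a topic model, this means that every topic has a document of its own. Pan and Gillis~\cite{PG} relaxed this assumption by letting each topic have either a document or a word of its own.

\begin{defn}\label{def:gs}
A \emph{weak GS decomposition} of $M\in\R_+^{m\times n}$ is an identity
\begin{equation}\label{eq:gs}
M=M(:,\K_1)P_1+P_2M(\K_2,:),\qquad P_1\ge0,\quad P_2\ge0 .
\end{equation}
Its size is $r=r_1+r_2$, where $r_1=|\K_1|$ and $r_2=|\K_2|$. If $P_1(:,\K_1)$ and $P_2(\K_2,:)$ are identity matrices, it is a \emph{GS decomposition} and $M$ is \emph{$(r_1,r_2)$-separable}~\cite[Definition~1]{PG}.
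\end{defn}

A GS decomposition satisfies $M(\K_2,\K_1)=0$, since this block of~\eqref{eq:gs} reads $M(\K_2,\K_1)=2M(\K_2,\K_1)$. The smallest size of a weak GS decomposition is the optimal value of the \emph{idealized model}
\begin{equation}\label{eq:ideal}
\min_{X\ge0,\,Y\ge0}\ \|X\|_{row,0}+\|Y\|_{col,0}\quad\text{such that}\quad M=MX+YM,
\end{equation}
which counts the nonzero rows of $X$ and the nonzero columns of $Y$.

Pan and Gillis showed that~\eqref{eq:ideal} has optimal value $r_1+r_2$ for an $(r_1,r_2)$-separable matrix of rank $r_1+r_2$~\cite[Property~4]{PG}. They also gave a condition on the zeros of $M$ under which $\K_1$ and $\K_2$ are unique~\cite[Property~10]{PG}.\footnote{Statement numbers, and our comparisons with~\cite{PG}, refer to the arXiv version of May 2019.} For computation, they proposed a greedy heuristic and a convex relaxation of~\eqref{eq:ideal}. They asked whether the relaxation provably recovers $\K_1$ and $\K_2$, and whether there are efficient algorithms with guarantees, in particular under noise.

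\subsection{Related problems}

Separable NMF is the case $\K_2=\emptyset$, for which robust polynomial-time algorithms are known~\cite{AGKM,GV}. The convex model that we study extends the models based on $M\approx MX$ of~\cite{Esser,BRRT,GL}; see~\cite{PLNG} for a recent one. With $Y=0$, an extreme column can only be represented by its own multiples. This is no longer true when the term $YM$ is present.

Ge and Zou~\cite{GZ} gave a polynomial-time algorithm for another extension, subset separability. It needs well-populated faces and data otherwise in general position, neither of which follows from~\eqref{eq:gs}. Co-separable NMF~\cite{PN} also selects columns and rows, but co-separable matrices are in particular separable. Sparse separable NMF is NP-complete~\cite{NVCG}, because of a sparsity constraint that is absent here.

To our knowledge, the algorithms guaranteed to factorize every GS matrix with $r$ terms all have $r$ in the exponent of their running time. One can enumerate the $\binom{m+n}{r}$ choices of indices, or use an algorithm for general exact NMF, with exponent $O(r^2)$~\cite{Moitra}. The recent certification algorithm of~\cite{WY} has the same exponent.

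The convex model is due to Pan and Gillis. We analyze it with several classical tools: the Doob transform of a nonnegative operator, threshold rounding of fractional vertex covers in bipartite graphs, and the greedy selection of disjoint neighborhoods used to round facility location programs~\cite{STA}.

\subsection{Outline and contribution of the paper}

We separate two tasks: factorizing a GS matrix with $r$ terms, and finding the sets $\K_1$ and $\K_2$. The first is always tractable, while the second is NP-hard. Throughout, $r$ is not fixed, algorithms are deterministic, and running times are in the bit model for rational input.

In Section~\ref{sec:prop}, we state the convex model and associate with each of its feasible solutions a Markov chain on the nonzero entries of $M$.

In Section~\ref{sec:exact}, we prove our main result (Theorem~\ref{th:exact}). If $\tau_0(M)$ is the optimal value of the noiseless convex model, then every decomposition~\eqref{eq:gs} satisfies
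\[
\rank_+(M)\ \le\ \tau_0(M)\ \le\ r_1+r_2,
\]
and an exact NMF of size at most $\tau_0(M)$ can be computed in polynomial time. This strengthens~\cite[Property~4]{PG}: a linear program replaces the combinatorial one, and the factorization needs no rank assumption. We then show that the convex model recovers $\K_1$ and $\K_2$ under the condition of~\cite[Property~10]{PG} when $\rank_+(M)=r_1+r_2$, also under small additive noise (Theorem~\ref{th:index}).

In Section~\ref{sec:robust}, we make the factorization robust to entrywise relative noise, with a bound that involves no condition number (Theorem~\ref{th:robust}).

In Section~\ref{sec:hard}, we prove that~\eqref{eq:ideal} is NP-hard under the assumptions of~\cite[Property~4]{PG}. Moreover, the smallest size of a GS decomposition of an $n$-by-$n$ matrix is NP-hard to approximate within a factor $n^{1-\eta}$, for every $\eta>0$ (Theorem~\ref{th:hard}).

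\section{Properties of the Convex Optimization Model}\label{sec:prop}

Zero rows and columns of $M$ can be deleted, so we assume that there are none. Inequalities and absolute values of matrices are entrywise. We write $\one$ for the vector of all ones, $\rho(\cdot)$ for the spectral radius, and $x(J)=\sum_{j\in J}x_j$. Let $w_j=\|M(:,j)\|_1$ and $\hat w_i=\|M(i,:)\|_1$. For $\delta\ge0$, let $\tau_\delta(M)$ be the optimal value of the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{X,Y,x,y}\quad&\one^Tx+\one^Ty\\
\text{such that}\quad&|M-MX-YM|\le\delta M,\\
&0\le w_kX(k,j)\le w_jx_k&&\text{for }1\le j,k\le n,\\
&0\le \hat w_lY(i,l)\le \hat w_iy_l&&\text{for }1\le i,l\le m.
\end{aligned}
\end{equation}
For $\delta=0$, this is a weighted form of the $\ell_{1,\infty}$ model of~\cite[Section~3]{PG}. Adding the constraints $x=\diag(X)\le\one$ and $y=\diag(Y)\le\one$ gives their main model, which we call the \emph{trace model}.\footnote{In~\cite{PG}, all entries of $X$ and $Y$ are bounded by one. This is equivalent when $M$ is scaled, that is, when $w$ and $\hat w$ are constant. Otherwise $P_1$ and $P_2$ may have larger entries, so we only bound the diagonals.} Every statement about feasible solutions of~\eqref{eq:lp} therefore applies to the trace model.

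\begin{property}[Feasibility]\label{prop:feas}
Let $M$ have a weak GS decomposition of size $r$, and let $|\tilde M-M|\le\epsilon M$ with $0\le\epsilon\le1/2$. Then $\tau_{4\epsilon}(\tilde M)\le r$. For a GS decomposition, the same bound holds for the trace model.
\end{property}

\begin{proof}
Let $X^*(\K_1,:)=P_1$ and $Y^*(:,\K_2)=P_2$, with zeros elsewhere, and let $x,y$ be the indicator vectors of $\K_1,\K_2$. Since $MX^*\le M$, we have $w_kX^*(k,j)\le w_j$. The weights of $\tilde M$ thus satisfy $\tilde w_kX^*(k,j)\le\kappa\tilde w_j$, where $\kappa=\frac{1+\epsilon}{1-\epsilon}$, and similarly for $Y^*$. Take $X=X^*/\kappa$ and $Y=Y^*/\kappa$; for the trace model, divide only the off-diagonal entries. The last two constraints of~\eqref{eq:lp} hold for $\tilde M$, and
\[
(1-4\epsilon)\tilde M\le\kappa^{-2}\tilde M\le\tilde MX+Y\tilde M\le\kappa\tilde M\le(1+4\epsilon)\tilde M.\qedhere
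\]
\end{proof}

In the rest of this section, $(X,Y,x,y)$ is a feasible solution of~\eqref{eq:lp} with $\delta<1$.

\begin{lemma}\label{lem:dom}
For every nonempty set $J$ of columns and every integer $a\ge0$, the diagonal entries of $X(J,J)^a$ are at most $x(J)^a$, and $\rho(X(J,J))\le x(J)$. The same holds for $Y$ and $y$.
\end{lemma}

\begin{proof}
The matrix $X(J,J)$ is diagonally similar to the nonnegative matrix with entries $w_kX(k,j)/w_j$, whose column sums are at most $x(J)$. For $Y$, use row sums.
\end{proof}

\subsection{A Markov chain on the entries of $M$}

Let $S=\{(i,j):M(i,j)>0\}$. For $f\in\R^S$, let $[f]$ be the matrix with entries $M(z)f(z)$ for $z\in S$ and zeros elsewhere. Since $MX$ and $YM$ vanish outside $S$, we have
\begin{equation}\label{eq:inter}
[f]X=[A_Xf]\qquad\text{and}\qquad Y[f]=[A_Yf],
\end{equation}
where the $S$-by-$S$ matrices $A_X$ and $A_Y$ have the entries
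\[
A_X\big((i,j),(i,k)\big)=\frac{M(i,k)X(k,j)}{M(i,j)},\qquad
A_Y\big((i,j),(l,j)\big)=\frac{Y(i,l)M(l,j)}{M(i,j)},
\]
and zeros elsewhere. The row sums of $A=A_X+A_Y$ lie in $[1-\delta,1+\delta]$. Dividing each row of $A$ by its sum gives the transition matrix $Q$ of a Markov chain on $S$. We label each step as a column move or a row move, according to whether it comes from $A_X$ or $A_Y$. This includes steps that do not change the state.

A \emph{column walk} $j_0,\dots,j_a$ has length $a$ and weight $\prod_tX(j_{t+1},j_t)$. The column walks of length $a$ from $j$ to $k$ have total weight $X^a(k,j)$. Similarly, a \emph{row walk} $i_0,\dots,i_b$ has weight $\prod_tY(i_t,i_{t+1})$. A trajectory of the chain is an interleaving of a column walk and a row walk.

\begin{lemma}\label{lem:walk}
Let $z=(i,j)\in S$. Consider an interleaving of a closed column walk at $j$ and a closed row walk at $i$, of total length $k$ with $k\delta\le1/2$. Let $\omega$ be the product of their weights. The chain started at $z$ follows this interleaving with probability between $\omega/2$ and $2\omega$.
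\end{lemma}

\begin{proof}
We may assume that $\omega>0$. A move of positive weight that ends in $S$ also starts in $S$, because $MX+YM\le2M$. Going backwards from $z$, all the visited positions are in $S$. The ratios of entries of $M$ telescope, so the probability is $\omega$ divided by a product of $k$ row sums of $A$. This product lies between $(1-\delta)^k\ge1/2$ and $(1+\delta)^k\le2$.
\end{proof}

\section{Exact Algorithm for GS Matrices}\label{sec:exact}

In this section, $(X,Y,x,y)$ is feasible for~\eqref{eq:lp} with $\delta=0$, so that $Q=A$. We split each entry of $M$ according to where the chain started at this entry is absorbed.

A \emph{column class} is a strongly connected component of the directed graph of $X$, and a \emph{row class} is one of the directed graph of $Y$. For a column class $J$ and a row class $I$, let $\rho_J=\rho(X(J,J))$ and $\sigma_I=\rho(Y(I,I))$.

\begin{property}[Recurrent classes]\label{prop:rec}
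Each block $M(I,J)$ is zero or entrywise positive. The communicating classes of the chain are the sets $I\times J$ with $M(I,J)>0$. For such a class, $\rho_J+\sigma_I\le1$, with equality if and only if the class is recurrent.
\end{property}

\begin{proof}
If $X(k,j)>0$, the support of $M(:,k)$ is contained in that of $M(:,j)$. Hence the columns in a class have the same support, and so do the rows in a class. This gives the first claim. The chain can move between any two entries of a positive block, and a closed trajectory cannot leave its row class or its column class. This gives the second claim.

The restriction of $Q$ to $I\times J$ is diagonally similar to the Kronecker sum of $X(J,J)^T$ and $Y(I,I)$, whose Perron root is $\rho_J+\sigma_I$. An irreducible substochastic matrix has Perron root at most one, with equality if and only if it is stochastic.
\end{proof}

For a recurrent class $C$, let $p_C(z)$ be the probability that the chain started at $z$ is absorbed in $C$, and let $G_C=[p_C]$. Since $\sum_Cp_C=\one$ and $Qp_C=p_C$, we have
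\begin{equation}\label{eq:G}
M=\sum_CG_C,\qquad G_C\ge0,\qquad G_C=G_CX+YG_C.
\end{equation}
The next property is the key step.

\begin{property}[Rank-one terms]\label{prop:rankone}
Let $\mathcal C$ be a nonempty family of recurrent classes that all have the same column class, or all have the same row class. Then $\sum_{C\in\mathcal C}G_C$ has rank one.
\end{property}

\begin{proof}
By symmetry, assume that the common class is a column class $J$, and fix $j\in J$. In each $C\in\mathcal C$, choose a state $z_C$ in column $j$, and let $\pi_C$ be the stationary distribution on $C$. Define $f(z_C)=1/\pi_C(z_C)$ for $C\in\mathcal C$, and $f=0$ elsewhere. The matrix $[f]$ has a single nonzero column.

The continuous-time chain with generator $Q-\Id$ satisfies $\exp(t(Q-\Id))(z,z_C)\to p_C(z)\pi_C(z_C)$ as $t\to\infty$. Since left and right multiplications commute, \eqref{eq:inter} gives
\[
e^{-t}\exp(tY)\,[f]\,\exp(tX)=\big[\exp(t(Q-\Id))f\big]\ \longrightarrow\ \sum_{C\in\mathcal C}G_C .
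\]
The left-hand side has rank one for all $t$. Hence the limit, which is nonzero, has rank one.
\end{proof}

Let $\Gamma$ be the bipartite graph whose vertices are the row classes and the column classes, and whose edges are the recurrent classes $I\times J$. By Property~\ref{prop:rankone}, a vertex cover of $\Gamma$ gives an exact NMF with at most one term per vertex. This leads to Algorithm~\ref{alg:exact}.

\begin{algorithm}[ht]
\caption{Rounding the convex model}\label{alg:exact}
\begin{algorithmic}[1]
\REQUIRE $M\in\R_+^{m\times n}$.
\ENSURE An exact NMF of $M$ of size at most $\tau_0(M)$.
\STATE Solve~\eqref{eq:lp} with $\delta=0$ and form $Q$.
\STATE Compute the recurrent classes $C$ and the matrices $G_C$.
\STATE Compute a minimum vertex cover of $\Gamma$, and assign each edge to one of its endpoints in the cover.
\STATE For each vertex of the cover, add the matrices $G_C$ assigned to it, and write the sum as $W(:,k)H(k,:)$.
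\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact factorization]\label{th:exact}
Applied to any feasible solution of~\eqref{eq:lp} with $\delta=0$, steps 2--4 of Algorithm~\ref{alg:exact} return an exact NMF of $M$ of size at most $\one^Tx+\one^Ty$. In particular, if $M$ has a weak GS decomposition of size $r$, then
\[
\rank_+(M)\le\tau_0(M)\le r,
\]
and Algorithm~\ref{alg:exact} returns an exact NMF of size at most $r$. For rational $M$, it runs in polynomial time and returns rational factors.
\end{theorem}

\begin{proof}
Call $\theta\in(0,1)$ \emph{regular} if it differs from all the numbers $\rho_J$ and $1-\sigma_I$, and let
\[
\mathcal J(\theta)=\{J:\rho_J>\theta\},\qquad \mathcal I(\theta)=\{I:\sigma_I>1-\theta\}.
\]
Every edge of $\Gamma$ satisfies $\rho_J+\sigma_I=1$, so these two families form a vertex cover when $\theta$ is regular. Every row class and column class belongs to a positive block, hence $\rho_J,\sigma_I\le1$. By Lemma~\ref{lem:dom},
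\begin{equation}\label{eq:avg}
\int_0^1\big(|\mathcal J(\theta)|+|\mathcal I(\theta)|\big)\,d\theta=\sum_J\rho_J+\sum_I\sigma_I\le\one^Tx+\one^Ty .
\end{equation}
A minimum vertex cover therefore has at most $\one^Tx+\one^Ty$ vertices. Each sum in step~4 is nonnegative and has rank at most one, so it is the product of a nonnegative column and a nonnegative row. These sums add up to $M$ by~\eqref{eq:G}. The bound $\tau_0(M)\le r$ is Property~\ref{prop:feas} with $\epsilon=0$.

Step~1 is a linear program. Step~2 requires strongly connected components and rational linear systems of order at most $mn$. Step~3 reduces to bipartite matching, and step~4 reads off one column and one row of each sum.
\end{proof}

The algorithm does not need to know $r$. When $\rank_+(M)=r$, and in particular when $\rank(M)=r$, it returns an NMF of minimum size. If this NMF is unique up to permutation and scaling, the output consists of the terms of~\eqref{eq:gs}. In general, the output need not be a GS decomposition, and Section~\ref{sec:hard} shows that this is unavoidable unless $\mathrm P=\mathrm{NP}$.

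\subsection{Recovery of the index sets}

To estimate $\K_1$ and $\K_2$, Pan and Gillis take the $r_1$ largest diagonal entries of $X$ and the $r_2$ largest diagonal entries of $Y$. We now justify this rule. Assumptions (i) and (ii) below are those of~\cite[Property~10]{PG}.

\begin{theorem}[Recovery]\label{th:index}
Let $M$ have a GS decomposition with $r_1,r_2\ge1$ and $r=r_1+r_2=\rank_+(M)$. Assume that
\begin{enumerate}
\item[(i)] $M$ is neither $(r,0)$-separable nor $(0,r)$-separable;
\item[(ii)] $M(\K_2,\K_1)$ is the only nonempty zero submatrix of $M$ whose numbers of rows and columns add up to $r$.
\end{enumerate}
Then every optimal solution of~\eqref{eq:lp} or of the trace model, with $\delta=0$, satisfies
\begin{equation}\label{eq:sep}
\min_{j\in\K_1}x_j>\max_{j\notin\K_1}x_j\qquad\text{and}\qquad\min_{i\in\K_2}y_i>\max_{i\notin\K_2}y_i .
\end{equation}
Moreover, there are $c,\nu_0>0$, depending only on $M$, with the following property. Let $\tilde M\ge0$ and $c\|\tilde M-M\|_F\le\nu\le\nu_0$. Then~\eqref{eq:sep} holds for every optimal solution of the trace model for $\tilde M$ in which the first constraint is replaced by $\|\tilde M-\tilde MX-Y\tilde M\|_F\le\nu$.
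\end{theorem}

\begin{proof}
By Property~\ref{prop:feas}, an optimal solution has objective value at most $r$. Every vertex cover of $\Gamma$ has at least $\rank_+(M)=r$ vertices. Hence equality holds in~\eqref{eq:avg}: we have $\rho_J=x(J)$ and $\sigma_I=y(I)$ for all classes, and $|\mathcal J(\theta)|+|\mathcal I(\theta)|=r$ for all regular $\theta$.

Suppose first that $\mathcal J(\theta)$ and $\mathcal I(\theta)$ are both nonempty for some regular $\theta$. For $J\in\mathcal J(\theta)$ and $I\in\mathcal I(\theta)$, we have $\rho_J+\sigma_I>1$, so $M(I,J)=0$ by Property~\ref{prop:rec}. Any choice of one index in each of these $r$ classes gives a zero submatrix as in (ii). The classes are therefore singletons, and they make up $\K_1$ and $\K_2$. Thus $x_j>\theta$ for $j\in\K_1$, while a column $j\notin\K_1$ with class $J$ has $x_j\le\rho_J<\theta$. The same argument applies to $y$, which proves~\eqref{eq:sep}.

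Suppose now that one of the two families is empty for every regular $\theta$. We show that this contradicts (i). Up to transposition, $\alpha=\max_J\rho_J=\rho(X)$ is positive. For regular $\theta<\alpha$, we have $\mathcal I(\theta)=\emptyset$ and $|\mathcal J(\theta)|=r$. It follows that $\rho(Y)\le1-\alpha$ and $\one^Tx=r\alpha$.

Write $G_C=uv^T$. By~\eqref{eq:G}, $u(v^T-v^TX)=(Yu)v^T$, so $v^TX=\lambda v^T$ and $Yu=(1-\lambda)u$ for some $\lambda$. The bounds $\lambda\le\rho(X)$ and $1-\lambda\le\rho(Y)$ force $\lambda=\alpha$. Summing over $C$ gives $MX=\alpha M$.

Let $R$ index the columns lying on an extreme ray of the cone generated by the columns of $M$, and let $j\in R$. Since $\alpha M(:,j)=MX(:,j)$, extremality gives $X(k,j)=0$ for $k\notin R$. Summing the entries of this column,
\[
\alpha w_j=\sum_{k\in R}w_kX(k,j)\le w_j\,x(R).
\]
Each extreme ray thus has $x(R)\ge\alpha$, so there are at most $r$ of them. There are at least $\rank_+(M)=r$, hence $M$ is $(r,0)$-separable, a contradiction.

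For the last statement, let $\Delta=\|\tilde M-M\|_F$ be small. The weights of $\tilde M$ are within a factor $1+O(\Delta)$ of those of $M$. Divide the off-diagonal entries of the matrices $X^*,Y^*$ from the proof of Property~\ref{prop:feas} by a suitable factor $1+O(\Delta)$. This satisfies the weighted constraints for $\tilde M$, with objective value $r$ and residual at most $c\Delta$ for some $c=c(M)>0$. If no $\nu_0$ existed, there would be a sequence of instances with $\nu\to0$ and $\tilde M\to M$, having optimal solutions of value at most $r$ that violate~\eqref{eq:sep}. These solutions are bounded because of the weighted constraints. A limit point is feasible for the noiseless trace model, has value at most $r$, and violates~\eqref{eq:sep}. It is optimal by Theorem~\ref{th:exact}, which contradicts the first part.
\end{proof}

Example~\ref{ex:fail} below shows that (i) and (ii) cannot be replaced by the uniqueness of $(\K_1,\K_2)$.

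\section{Robust Algorithm for GS Matrices}\label{sec:robust}

Algorithm~\ref{alg:exact} depends on the zero patterns of $X$ and $Y$, which are not stable under perturbations. We replace the vertex cover by a few rows and columns that the chain reaches quickly. A \emph{cross of size $r$} is the set of states of $S$ that lie in a union of $r$ rows and columns. Let
\[
d=m+n,\qquad N=|S|\le d^2/4,\qquad u=400Nd^2,\qquad L=4Nu^2,\qquad\gamma=\frac1{8NL}.
\]

\begin{lemma}\label{lem:cross}
Consider a feasible solution of~\eqref{eq:lp} with $\delta\le1/(4L)$ whose objective value is at most an integer $r$. One can compute in polynomial time a cross of size at most $r$ whose expected hitting time, from every state, is $O(d^{80})$.
\end{lemma}

\begin{proof}
\emph{Step 1: states with many returns.} Let $g_\ell(z)=\sum_{k=0}^{\ell-1}Q^k(z,z)$. From any initial state, the expected number of visits to $z$ during $\ell$ consecutive times is at most $g_\ell(z)$. Let
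\[
\mathcal Z=\{z\in S:\ g_L(z)\ge L/(2N)\}.
\]
The expected number of times $k<L$ spent outside $\mathcal Z$ is at most $L/2$. Hence the chain meets $\mathcal Z$ before time $L$ with probability at least $1/2$.

Fix $z=(i,j)\in\mathcal Z$. Since $g_L(z)\le(L/u)g_u(z)$, we have $g_\ell(z)\ge\ell/(2N)$ for both $\ell=u$ and $\ell=L$. The terms with $k<\ell/(4N)$ contribute at most $\ell/(4N)$, so $Q^k(z,z)\ge1/(4N)$ for some $k$ with $\ell/(4N)\le k<\ell$. Let
\[
\phi(a,b)=\binom{a+b}{a}X^a(j,j)\,Y^b(i,i).
\]
By Lemma~\ref{lem:walk}, $Q^k(z,z)\le2\sum_{a+b=k}\phi(a,b)$, and this sum has at most $L$ terms. We can therefore fix a short pair $(a,b)$ and a long pair $(a^*,b^*)$ such that
\[
\phi(a,b)\ge\gamma,\quad100d^2\le a+b<u,\qquad\phi(a^*,b^*)\ge\gamma,\quad u^2\le a^*+b^*<L .
\]
Define
\[
\lambda_z=\frac{a^*+2u}{a^*+b^*},\qquad\mu_z=\frac{b^*+2u}{a^*+b^*},\qquad\text{so that}\quad1<\lambda_z+\mu_z\le1+\frac4u .
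\]
These two numbers will play the roles of $\rho_J$ and $\sigma_I$.

\emph{Step 2: inserting a closed walk.} Let $\mathcal F$ be a set of closed column walks at $j$, of common length $c\le2u$ and total weight $\omega$. We claim that the chain started at $z$ satisfies
\begin{equation}\label{eq:insert}
\Pr\big(\text{the first $c$ column moves occur by time $2L$ and form a walk in }\mathcal F\big)\ \ge\ \frac\gamma2\,\omega\,\lambda_z^{-c}.
\end{equation}
Indeed, append any closed column walk of length $a^*$ to a member of $\mathcal F$, and interleave the result with any closed row walk of length $b^*$ at $i$. These trajectories are distinct and have the same length, which is at most $2L$. Their total weight is
\[
\omega\,\phi(a^*,b^*)\prod_{t=1}^c\frac{a^*+b^*+t}{a^*+t}\ \ge\ \omega\gamma\lambda_z^{-c},
\]
so~\eqref{eq:insert} follows from Lemma~\ref{lem:walk}. The same statement holds for row walks, with $\mu_z$ in place of $\lambda_z$.

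Apply the row version to all closed row walks of length $b$ at $i$. A probability is at most one, so $Y^b(i,i)\le2\mu_z^b/\gamma$. With $k=a+b$, the inequality $\phi(a,b)\ge\gamma$ gives
\begin{equation}\label{eq:short}
\binom kaX^a(j,j)\,\mu_z^b\ge\frac{\gamma^2}2 .
\end{equation}
Since $\binom ka\lambda_z^a\mu_z^b\le(1+4/u)^u\le55$, we obtain
\begin{equation}\label{eq:loop}
X^a(j,j)\ge\frac{\gamma^2}{110}\,\lambda_z^a .
\end{equation}

\emph{Step 3: neighborhoods.} Let $J_z$ be the set of columns $l$ such that
\begin{equation}\label{eq:Jz}
X^t(l,j)\,X^{a-t}(j,l)\ge\frac{X^a(j,j)}{2du}\qquad\text{for some }0\le t\le a .
\end{equation}
It contains $j$. The left-hand side of~\eqref{eq:Jz} is the weight of the closed walks of length $a$ at $j$ that are at $l$ after $t$ steps. There are at most $du$ pairs $(l,t)$, so the closed walks that leave $J_z$ have total weight at most $X^a(j,j)/2$. By Lemma~\ref{lem:dom}, $x(J_z)^a\ge X^a(j,j)/2$. With~\eqref{eq:short} and the binomial theorem, this yields $(x(J_z)+\mu_z)^k\ge\gamma^2/4$. Hence
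\[
x(J_z)\ \ge\ 1-\mu_z-\frac{\ln(4/\gamma^2)}k\ \ge\ \lambda_z-\frac4u-\frac{\ln(4/\gamma^2)}{100d^2}.
\]
We have $4/\gamma^2=(8Nu)^4\le(200d^6)^4$, so $\ln(4/\gamma^2)\le24d$. Also $4/u\le1/(100d^2)$. Defining a set $I_z$ of rows in the same way, we conclude that
\begin{equation}\label{eq:mass}
x(J_z)\ge\lambda_z-\frac1{4d},\qquad y(I_z)\ge\mu_z-\frac1{4d}.
\end{equation}

\emph{Step 4: choice of the cross.} Scan $\mathcal Z$ by nonincreasing $\lambda_z$, and keep $z$ if $J_z$ is disjoint from the sets $J_{z'}$ of the states already kept. Let $\mathcal Z_1$ be the resulting set, which has at most $n$ elements. Construct $\mathcal Z_2$ in the same way from $\mu_z$ and $I_z$; it has at most $m$ elements. By~\eqref{eq:mass},
\[
\sum_{z\in\mathcal Z_1}\lambda_z+\sum_{z\in\mathcal Z_2}\mu_z\le r+\frac14 .
\]
For $\theta\in(0,1)$, take the columns of the states $z\in\mathcal Z_1$ with $\lambda_z>\theta$ and the rows of the states $z\in\mathcal Z_2$ with $\mu_z>1-\theta$. On average over $\theta$, their number is at most $r+1/4$. Fix $\theta$ for which it is at most $r$. This defines the cross. Its computation only involves powers of $Q$, $X$ and $Y$ of order at most $L$, and at most $d+1$ choices of $\theta$, so it takes polynomial time.

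\emph{Step 5: hitting time.} Let $z=(i,j)\in\mathcal Z$. Since $\lambda_z+\mu_z>1$, we have $\lambda_z>\theta$ or $\mu_z>1-\theta$. By symmetry, assume the former. By construction, there is $z'=(i',j')\in\mathcal Z_1$, possibly equal to $z$, with $\lambda_{z'}\ge\lambda_z$ and $J_z\cap J_{z'}\ne\emptyset$. In particular, column $j'$ belongs to the cross.

Let $l\in J_z\cap J_{z'}$, and let $(a,t)$ and $(a',t')$ be the corresponding integers in~\eqref{eq:Jz} for $z$ and $z'$. Let $\mathcal F$ consist of the column walks
\[
j\to l\to j'\to l\to j
\]
whose four segments have lengths $t$, $a'-t'$, $t'$ and $a-t$. They have length $a+a'\le2u$. By~\eqref{eq:Jz} and~\eqref{eq:loop}, their total weight is at least
\[
\frac{X^a(j,j)\,X^{a'}(j',j')}{(2du)^2}\ \ge\ \Big(\frac{\gamma^2}{220du}\Big)^2\lambda_z^{a+a'}.
\]
By~\eqref{eq:insert}, the chain started at $z$ visits column $j'$ by time $2L$ with probability at least $p=\gamma^5/(2(220du)^2)$. With Step~1, the chain reaches the cross from any state within $3L$ steps with probability at least $p/2$. The expected hitting time is thus at most $6L/p$. This is $O(d^{80})$, since $u=O(d^4)$, $L=O(d^{10})$ and $1/\gamma=O(d^{12})$.
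\end{proof}

The next lemma is a finite-time counterpart of Property~\ref{prop:rankone}.

\begin{lemma}\label{lem:smooth}
Consider a feasible solution of~\eqref{eq:lp} with $0<\delta\le10^{-3}$, and a cross of size $r$ whose expected hitting time from every state is at most $\Lambda$. One can compute in polynomial time an NMF of size at most $r$ such that
\[
|M-WH|\le23(1+\Lambda)\,\delta^{1/3}M .
\]
\end{lemma}

\begin{proof}
Let $h\in\R^S$ be the vector of expected hitting times, with $h=0$ on the cross. It is obtained from a linear system. Let $f=\one+(Q-\Id)h$. Outside the cross, $h=\one+Qh$, so $f=0$. On the cross, $1\le f\le1+\Lambda$. The nonnegative matrix $[f]$ is thus supported on $r$ rows and columns, which gives an exact NMF $[f]=W_0H_0$ of size at most $r$. Let $s$ be the power of two with $\delta^{-5/3}\le s<2\delta^{-5/3}$, and set
\[
W=(\Id+\delta Y)^sW_0,\qquad H=(1+\delta)^{-s}H_0(\Id+\delta X)^s .
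\]
Define
\[
F=\frac{\Id+\delta A+\delta^2A_XA_Y}{1+\delta},\qquad E=\frac{\Id+\delta Q}{1+\delta}.
\]
By~\eqref{eq:inter}, $WH=[F^sf]$, so we have to bound $\|F^sf-\one\|_\infty$. In the operator norm induced by $\|\cdot\|_\infty$, we have $\|E\|=1$ and $\|F-E\|\le\delta^2+\delta^2(1+\delta)^2\le5\delta^2$. Hence
\[
\|F^s-E^s\|\le(1+5\delta^2)^s-1\le\exp(10\delta^{1/3})-1\le20\delta^{1/3}.
\]
Next, $E^s=\sum_k\beta_s(k)Q^k$, where $\beta_s$ is the binomial distribution with parameters $s$ and $q=\delta/(1+\delta)$. We have
\[
\beta_s(k-1)-\beta_s(k)=\beta_{s+1}(k)\,\frac{k-(s+1)q}{(s+1)q(1-q)} .
\]
The Cauchy--Schwarz inequality and $q(1-q)\ge\delta/4$ then give
\[
\|E^s(Q-\Id)\|\le\sum_k|\beta_s(k-1)-\beta_s(k)|\le\big((s+1)q(1-q)\big)^{-1/2}\le2\delta^{1/3}.
\]
Since $E^sf-\one=E^s(Q-\Id)h$, we obtain $\|F^sf-\one\|_\infty\le22(1+\Lambda)\delta^{1/3}$.

It remains to control the bit size. Compute the powers by $\log_2s$ squarings in floating-point arithmetic. Only sums and products of nonnegative numbers occur. Mantissas of $O(\log(d/\delta))$ bits therefore give an entrywise relative error at most $\delta$ in $WH$, and the exponents have polynomially many bits. Delete the terms for which the column of $W$ is zero, and rescale the others so that each column of $W$ has its largest entry in $[1,2]$. The entries of $H$ are then at most the largest entry of $WH$. Rounding $W$ and $H$ down to polynomially many binary places keeps the zeros of $WH$ and changes its other entries by at most $\delta\min_{z\in S}M(z)$. These two errors are absorbed by replacing $22$ with $23$.
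\end{proof}

\begin{theorem}[Robust factorization]\label{th:robust}
There are an absolute constant $C$ and a polynomial-time algorithm with the following property. The input is a rational matrix $\tilde M$ and a rational $\epsilon\in[0,1/2]$. If $|\tilde M-M|\le\epsilon M$ for some $M\in\R_+^{m\times n}$ that has a weak GS decomposition of size $r$, the output is an NMF of size at most $r$ with
\[
|M-WH|\le C(m+n)^{80}\epsilon^{1/3}M .
\]
\end{theorem}

\begin{proof}
If $\epsilon=0$, use Theorem~\ref{th:exact}. If $Cd^{80}\epsilon^{1/3}\ge1$, return the zero matrix. Otherwise, for $C$ large enough, $\delta=4\epsilon$ satisfies the assumptions of Lemmas~\ref{lem:cross} and~\ref{lem:smooth}. Solve~\eqref{eq:lp} for $\tilde M$. By Property~\ref{prop:feas}, $\lceil\tau_\delta(\tilde M)\rceil\le r$. The two lemmas give an NMF of at most this size with $|\tilde M-WH|\le O(d^{80})\epsilon^{1/3}\tilde M$. The triangle inequality concludes the proof.
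\end{proof}

We have not tried to optimize the exponent $80$. Its role is to show that an inverse polynomial noise level suffices for all GS matrices, however badly conditioned. On a given instance, Lemma~\ref{lem:smooth} applies with the actual hitting time, which the algorithm computes.

\begin{remark}[Additive noise]
Relative noise preserves zeros. Suppose instead that each entry is perturbed by at most $\nu$, and that the positive entries of $M$ are at least $\zeta>2\nu$, where $\nu$ and $\zeta$ are known. Setting to zero the observed entries that are at most $\nu$ restores the support of $M$. Theorem~\ref{th:robust} then applies with $\epsilon=\nu/\zeta$.
\end{remark}

\section{Hardness of Selecting the Columns and Rows}\label{sec:hard}

We now construct matrices in which each of $q$ terms can be attached either to a column or to a row, subject to joint constraints. Index the coordinates of $\R^{q+2}$ by $0,1,\dots,q,\infty$, and let $e_k$ denote the unit vectors. Let $\mathcal V$ be a finite set of nonzero nonnegative vectors supported on $\{1,\dots,q\}$. Each $v\in\mathcal V$ comes with two numbers $\alpha_v,\beta_v\ge\max_kv(k)$. For $1\le k\le q$ and $v\in\mathcal V$, define
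\begin{align*}
c_0&=e_0,&c_k&=e_0+e_k,&c_v&=\alpha_ve_0+v,&c_\infty&=e_\infty,\\
b_0&=e_0,&b_k&=e_\infty+e_k,&b_v&=\beta_ve_\infty+v,&b_\infty&=e_\infty .
\end{align*}
Let $M$ be the matrix with rows indexed by the vectors $b$, columns indexed by the vectors $c$, and entries $M(b,c)=b^Tc$. Both families are nonnegative and span $\R^{q+2}$, so $\rank(M)=\rank_+(M)=q+2$.

\begin{property}[Solutions of the trace model]\label{prop:xi}
Let $\xi\in[0,1]^q$ satisfy
\begin{equation}\label{eq:xi}
\sum_k\xi_kv(k)\le\alpha_v\quad\text{and}\quad\sum_k(1-\xi_k)v(k)\le\beta_v\qquad\text{for all }v\in\mathcal V .
\end{equation}
Then the noiseless trace model has an optimal solution with $x_{c_0}=y_{b_\infty}=1$, $x_{c_k}=\xi_k$, $y_{b_k}=1-\xi_k$, and all other entries of $x$ and $y$ equal to zero. If $\xi\in\{0,1\}^q$, this solution is a GS decomposition of size $q+2$.
\end{property}

\begin{proof}
Define
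\begin{align*}
X(c_0,c)&=c(0)-\textstyle\sum_k\xi_kc(k),&X(c_k,c)&=\xi_kc(k),\\
Y(b,b_\infty)&=b(\infty)-\textstyle\sum_k(1-\xi_k)b(k),&Y(b,b_k)&=(1-\xi_k)b(k),
\end{align*}
with zeros elsewhere. These matrices are nonnegative by~\eqref{eq:xi} and have the stated diagonals. Moreover,
\[
(MX)(b,c)=b(0)c(0)+\sum_k\xi_kb(k)c(k),\quad(YM)(b,c)=b(\infty)c(\infty)+\sum_k(1-\xi_k)b(k)c(k),
\]
so $M=MX+YM$. Every column vector $c$ satisfies $c\ge c(0)c_0$ and $c\ge c(k)c_k$. This gives the weighted constraints on $X$, and those on $Y$ are symmetric. The objective value is $q+2$, which is optimal by Theorem~\ref{th:exact}. For binary $\xi$, let $\K_1=\{c_0\}\cup\{c_k:\xi_k=1\}$ and $\K_2=\{b_\infty\}\cup\{b_k:\xi_k=0\}$. The formulas show that $X(\K_1,\K_1)$ and $Y(\K_2,\K_2)$ are identity matrices.
\end{proof}

Conversely, consider any GS decomposition of $M$. Let $U$ be the union of the supports of the vectors in $\K_1$, and $V$ that of the vectors in $\K_2$. These sets are disjoint, since $M(\K_2,\K_1)=0$. Call a vector $c$ (or $b$) \emph{extreme} if it is not a nonnegative combination of the other vectors of its family.

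\begin{lemma}\label{lem:forced}
Every extreme $c$ whose support misses $V$ belongs to $\K_1$, and every extreme $b$ whose support misses $U$ belongs to $\K_2$. If $\K_1$ and $\K_2$ are both nonempty, then $0\in U$ and $\infty\in V$.
\end{lemma}

\begin{proof}
If the support of $c$ misses $V$, then $M(\K_2,c)=0$, so $M(:,c)$ is a nonnegative combination of the columns in $\K_1$. Since the vectors $b$ span $\R^{q+2}$, the same relation holds among the vectors $c$. If $c$ is extreme, it must belong to $\K_1$. The argument for rows is the same.

If $\K_1\neq\emptyset$ and $0\notin U$, then $\K_1=\{c_\infty\}$. Hence $\infty\notin V$ and $\K_2\subseteq\{b_0\}$. The size of the decomposition is then at most $2<\rank(M)$, which is impossible. By symmetry, $\infty\in V$.
\end{proof}

\begin{theorem}[Hardness]\label{th:hard}
For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish between the following two cases for a nonnegative integer $n$-by-$n$ matrix $M$ with $\rank(M)=\rank_+(M)=\tau_0(M)\le n^\eta$:
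\begin{enumerate}
\item[(a)] $M$ has a GS decomposition of size $\rank(M)$;
\item[(b)] every GS decomposition of $M$ has size at least $n^{1-\eta}$.
\end{enumerate}
Moreover, it is NP-complete to decide whether the idealized model~\eqref{eq:ideal} has optimal value $\rank(M)$. Finding an optimal solution of~\eqref{eq:ideal} is NP-hard even for matrices that satisfy~(a).
\end{theorem}

\begin{proof}
We use the following NP-complete problem~\cite{Lov}. Given $p\ge1$ distinct three-element subsets $T$ of $\{1,\dots,q\}$, decide whether some set $R$ splits all of them, that is, $T\cap R\ne\emptyset$ and $T\not\subseteq R$ for all $T$.

Let $D=(p+q+2)^{\lceil1/\eta\rceil}$. For each triple $T=\{k_1<k_2<k_3\}$ and each $s\in\{1,\dots,D\}$, put in $\mathcal V$ the vector
\[
v=e_{k_1}+s\,e_{k_2}+(D+1-s)^2e_{k_3},\qquad\text{with}\quad\alpha_v=\beta_v=s+(D+1-s)^2 .
\]
Write $c_{T,s}$ and $b_{T,s}$ for $c_v$ and $b_v$. The matrix $M$ has order $n=q+2+pD$, and $D\le n\le D^{1+\eta}$. Hence $q+2\le n^\eta$ and $D\ge n^{1-\eta}$. The entries of $v$ add up to $\alpha_v+1$, so $\xi=\one/2$ satisfies~\eqref{eq:xi} and $\tau_0(M)=q+2$.

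The vectors $c_{T,s}$ are extreme. Indeed, suppose that $c_{T,s}$ is a nonnegative combination of the other vectors. Because of the supports, only $c_0$, the $c_k$ with $k\in T$, and the $c_{T,s'}$ with $s'\ne s$ can appear. The linear form $c(0)-c(k_2)-c(k_3)$ is positive on $c_0$ and $c_{k_1}$, and vanishes on the other candidates and on $c_{T,s}$. So $c_0$ and $c_{k_1}$ do not appear. By coordinate $k_1$, the coefficients $\omega_{s'}$ of the $c_{T,s'}$ add up to one. By coordinate $k_2$, $\sum_{s'}\omega_{s'}s'\le s$. Coordinate $k_3$ and strict convexity then give the contradiction
\[
(D+1-s)^2\ge\sum_{s'}\omega_{s'}(D+1-s')^2>(D+1-s)^2+2(D+1-s)\Big(s-\sum_{s'}\omega_{s'}s'\Big)\ge(D+1-s)^2 .
\]
By symmetry, the vectors $b_{T,s}$ are extreme as well.

If $R$ splits all the triples, its indicator vector satisfies~\eqref{eq:xi}, because each sum omits an entry of $v$ that is at least one. Property~\ref{prop:xi} gives (a).

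Suppose that no set splits all the triples, and consider a GS decomposition. We apply Lemma~\ref{lem:forced}. If $\K_2=\emptyset$, all the $c_{T,s}$ are in $\K_1$. If $\K_1=\emptyset$, all the $b_{T,s}$ are in $\K_2$. Otherwise, $0\in U$ and $\infty\in V$, and some triple $T$ satisfies $T\subseteq U$ or $T\cap U=\emptyset$. In the first case, the $D$ vectors $c_{T,s}$ belong to $\K_1$. In the second, the $D$ vectors $b_{T,s}$ belong to $\K_2$. The size is always at least $D$, which gives (b).

Finally, a weak GS decomposition of size $\rank(M)$ is a GS decomposition. Indeed, $W=[M(:,\K_1),\,P_2]$ then has full column rank, so the columns of $M(:,\K_1)$ have unique coefficients with respect to $W$. Hence $P_1(:,\K_1)$ is the identity, and so is $P_2(\K_2,:)$ by symmetry. Thus~\eqref{eq:ideal} has value $\rank(M)$ if and only if (a) holds. Given $\K_1$ and $\K_2$, the existence of $P_1$ and $P_2$ is a linear feasibility problem, which gives membership in NP. It also lets us check the output of any algorithm that solves~\eqref{eq:ideal} in case (a). If such an algorithm ran in polynomial time, it would distinguish (a) from (b).
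\end{proof}

In case (b), Algorithm~\ref{alg:exact} still returns an exact NMF of size $\rank(M)$. It therefore applies to a strictly larger class than the matrices with a GS decomposition of that size.

\begin{example}\label{ex:fail}
Take $q=3$ and the single vector $v=2e_1+2e_2+3e_3$, with $\alpha_v=3$ and $\beta_v=4$. With rows and columns in the order $0,1,2,3,v,\infty$,
\[
M=\begin{pmatrix}
1&1&1&1&3&0\\
0&1&0&0&2&1\\
0&0&1&0&2&1\\
0&0&0&1&3&1\\
0&2&2&3&17&4\\
0&0&0&0&0&1
\end{pmatrix},\qquad\rank(M)=5 .
\]
Condition~\eqref{eq:xi} reads $2\xi_1+2\xi_2+3\xi_3=3$. The choice $\xi=(0,0,1)$ gives a GS decomposition with $\K_1=\{c_0,c_3\}$ and $\K_2=\{b_1,b_2,b_\infty\}$.

No other index sets give a GS decomposition of size five. Up to scaling, the only linear relations in the two families are
\[
c_v+4c_0=2c_1+2c_2+3c_3,\qquad b_v+3b_\infty=2b_1+2b_2+3b_3,
\]
so all the vectors are extreme. In a decomposition of size five, each of $\K_1$ and $\K_2$ is linearly independent, so $U$ and $V$ partition the five coordinates. By Lemma~\ref{lem:forced}, $\K_1$ contains all the $c$ supported in $U$, and $\K_2$ all the $b$ supported in $V$. Independence and the same lemma then force $\K_1=\{c_0\}\cup\{c_k:k\in R\}$ and $\K_2=\{b_\infty\}\cup\{b_l:l\notin R\}$ for some $R\subseteq\{1,2,3\}$.

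For $k\in R$ and $l\notin R$, the zero entry $(b_k,c_l)$ gives $P_2(b_k,b_l)=0$. The entry $(b_k,c_v)$ then gives $P_1(c_k,c_v)=v(k)$, and the entry $(b_0,c_v)$ gives $\sum_{k\in R}v(k)\le3$. By symmetry, $\sum_{l\notin R}v(l)\le4$. Hence $R=\{3\}$.

On the other hand, $\xi=(\frac34,\frac34,0)$ gives an optimal solution of the trace model with $\diag(X)=(1,\frac34,\frac34,0,0,0)$. Its two largest entries do not identify $\K_1$. Yet, by Theorem~\ref{th:exact}, the same solution rounds to an exact NMF of size five.
\end{example}

\section{Conclusion}

In this paper, we have shown that the optimal value of the convex model of Pan and Gillis is an upper bound on the nonnegative rank, and that a matching factorization can be computed. As a result, every GS matrix can be factorized in polynomial time without increasing the number of terms, and this is robust to relative noise. The convex model also identifies the columns and rows under their uniqueness condition, when $r$ is the nonnegative rank. Without such a condition, identifying them is NP-hard.

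Our results are theoretical, and we have not run numerical experiments. The bound of Theorem~\ref{th:robust} is far from practical, and we do not know whether the exponent $1/3$ can be improved. For additive noise, our guarantees depend on the instance, through the smallest positive entry of $M$ or through the non-explicit constant $\nu_0$ of Theorem~\ref{th:index}. A bound for additive noise that is uniform over all GS matrices remains open.

\end{document}
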